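\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\T}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\MG}{\mathcal M_{\G}}
\newcommand{\RG}{\mathcal R_{\G}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}

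\begin{document}

\title{When Do Unfolding Ranks Certify a Discrete Latent Bipartite Graphical Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu (2025) showed that the ranks of the unfoldings of a probability tensor reveal the graph of a discrete latent bipartite model in which every latent variable has two pure children. That argument presupposes the model. We ask whether the ranks also certify it: must a distribution with the right ranks come from latent variables on that graph? We settle this for every graph in Gu's class with $K\ge2$ latent variables. Near a generic point of the model, the answer is yes exactly when the latent variables are binary, or when each has either at least four children or a third child that is not adjacent to the whole latent layer. For such graphs, with $H$ states per variable, the ranks imply every polynomial equation of the model if and only if $H\le 13$. A second exact classification covers sparse graphs with one pure child per latent variable, including graphs with only $K+2\log_2K$ observed variables. The proofs rebuild each latent variable from the tensor as a finite-dimensional algebra. They also give an exact membership test for nondegenerate tensors, made of rank conditions and positive definiteness.
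\end{abstract}

\section{Introduction}

Discrete latent bipartite graphical models explain the dependence among categorical measurements by a layer of categorical hidden causes. Noisy-Or networks, restricted Boltzmann machines (RBMs) and cognitive diagnostic models are all of this kind. A user of such a model makes two claims. The first is that a few discrete causes exist and render the measurements independent. The second is that a particular graph says which cause affects which measurement.

\citet{gu} gave a constructive way to check the second claim, granted the first. One unfolds the probability tensor of the measurements into matrices. If each latent variable has two pure children, that is, children with no other parent, then for generic parameters the ranks of these matrices determine the graph.

In this article we ask whether the ranks can establish the first claim too. Suppose that all we know about a distribution is that each of its unfoldings has the rank predicted by a graph $\G$. Do the latent variables exist? If so, rank tests are a full check of the model. If not, some departures from the model escape every rank test, however much data one has.

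\subsection{Literature and Related Work}

Work on these models has concentrated on identifiability. \citet{guxu} give generic conditions based on matchings, and \citet{chen} use tensor rank to learn latent structure. Pure children have recently been relaxed by \citet{leegu}, by \citet{zhang} and, for Boolean factor models, by \citet{linxu}. These results compare two sets of parameters. They do not address a distribution that is not already known to lie in the model.

For latent trees, the corresponding question is well studied. With binary hidden states, minors of unfoldings define the model variety \citep{lm,ar,raicu}. With more states they still distinguish tree topologies \citep{cfs}, but trivalent nodes need further equations, such as those of \citet{strassen}. The work closest to ours is \citet{art}, who describe the nonsingular part of the general Markov model on a tree by equations and inequalities. Beyond trees, rank constraints need not describe even the Zariski closure of a model \citep{cmr}. For instance, the binary RBM with four observed and two latent variables is a hypersurface of degree $110$ \citep{cty}, and its unfoldings generically have full rank. We know of no earlier criterion that decides, for bipartite graphs with cycles, whether the ranks suffice.

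We borrow several ideas. Commuting multiplication operators are built from rank equalities in the theory of flat extensions \citep{cf,bbcm}. Algebras are attached to tensors of minimal border rank by \citet{bl}, \citet{jlp} and \citet{jj}. \citet{bv} analyze commuting operators that share one tensor factor. Reading hidden states from eigenvectors goes back to \citet{chang}, and expressing positivity by quadratic forms follows \citet{art}. The number $13$ comes from \citet{cjn}, and plays the same role for catalecticant matrices of symmetric tensors \citep{bb}.

\subsection{Our Contributions}

Theorem~\ref{thm-two} classifies the graphs with two pure children per latent variable for which the ranks certify the model, both locally and globally. In each negative case we construct positive distributions that match the model in the rank of \emph{every} unfolding of \emph{every} marginal, yet violate one of its polynomial equations. The illustrative graph in \citet{gu} is a negative case as soon as the latent variables have three states.

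Theorem~\ref{thm-one} gives a second classification, for sparse graphs with one pure child per latent variable. It shows that $K+2\log_2K$ measurements can certify $K$ latent variables, although no unfolding is then large enough to display all the joint latent states.

Both rest on Theorem~\ref{thm-rep}, which starts from an arbitrary tensor with suitable ranks. The main step is to construct, for each latent variable, operators that a priori act on many pure children at once. We show that different children give the same operators, which forces them to act on a single pure child. Their commutant is the algebra of functions of the latent variable we seek.

Section~\ref{sec-model} sets up the model and Section~\ref{sec-prelim} makes the question precise. Section~\ref{sec-main} states the results, and Section~\ref{sec-disc} discusses their limits. Proofs are in the Supplementary Material.

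\section{General Model Setup}\label{sec-model}

\subsection{Notation and the Model}

We follow the notation of \citet{gu}. There are $K\ge2$ latent variables $A_k\in\{0,\dots,H-1\}$ and $J$ observed variables $Y_j\in\{0,\dots,V-1\}$, with $V\ge H\ge2$. The graph is a $J\times K$ binary matrix $\G$ without zero rows. The set $\co(j)\subseteq[K]$ indexes the parents of $Y_j$, and $\co(S)=\bigcup_{j\in S}\co(j)$. Let $m(S)$ be the size of a largest matching between $S\subseteq[J]$ and the latent layer.

A \emph{tensor} is a real $V\times\dots\times V$ array with $J$ modes whose entries sum to one. The model $\MG$ consists of the tensors
\begin{equation}\label{eq-model}
\T(y)=\sum_{a\in\{0,\dots,H-1\}^K}\nu_a\prod_{j=1}^J\theta_j(y_j\mid a_{\co(j)}),
\end{equation}
where the latent distribution $\nu$ and the conditional probability tables $\theta_j$ are strictly positive and otherwise arbitrary. This is the parameter space of \citet[Section 4.3]{gu}. We treat its directed and undirected submodels in Section~\ref{sec-sub}. The Zariski closure $\overline{\MG}$ is the common zero set of the polynomials that vanish on $\MG$.

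\subsection{Conditions on the Graph}

Throughout, every latent variable has at least one pure child, so after ordering the rows
\[
\G=\begin{pmatrix}\I_K\\ \G^\star\end{pmatrix}.
\]
We call $Y_k$ the \emph{anchor} of $A_k$. A set $Q\subseteq[K]$ indexes both latent variables and their anchors. The rows of $\G^\star$ are indexed by $R=[J]\setminus[K]$. When $A_k$ has a second pure child, we fix one and denote its index by $k'\in R$.

A \emph{test set} is a set $U\subseteq R$ consisting of one variable, or of two variables with a common parent. Put
\[
Q_U=\co(U),\qquad D_U=[J]\setminus(Q_U\cup U).
\]
Thus $D_U$ is what remains after removing $U$ and the anchors of its parents. We will refer to three conditions.
\begin{itemize}
\item[(G1)] Every column of $\G^\star$ has at least two ones.
\item[(G2)] The support of no column of $\G^\star$ is contained in that of another column.
\item[(G3)] $m(D_U)\ge|Q_U|$ for every test set $U$.
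\end{itemize}
Condition (G3) holds whenever every variable in $R$ has at most $K/4$ parents, because $D_U$ then contains $K-|Q_U|\ge|Q_U|$ anchors.

\begin{example}\label{ex-log}
Let $K=4^t$ with $t\ge2$, and index the latent variables by the words in $\{1,2,3,4\}^t$. For each position and each letter, let $\G^\star$ have one row, adjacent to the words with that letter in that position. The columns are distinct and have $t$ ones each, and every row has $K/4$ ones. So (G1)--(G3) hold, and $J=K+2\log_2K$.
\end{example}

\section{Rank Profiles and Technical Preliminaries}\label{sec-prelim}

For disjoint $S_1,S_2\subseteq[J]$, let $[\T]_{S_1,S_2}$ be the marginal of $\T$ on $S_1\cup S_2$, arranged as a $V^{|S_1|}\times V^{|S_2|}$ matrix. We write $[\T]_{S,:}$ when the column group is the complement of $S$. Every tensor in $\MG$ satisfies the \emph{rank bounds}
\begin{equation}\label{eq-bounds}
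\rank[\T]_{S,:}\le H^{|\co(S)|}\qquad\text{for all }S\subseteq[J].
\end{equation}

Let $\rho_{\G}(S_1,S_2)$ be the largest rank of $[\T]_{S_1,S_2}$ over $\T\in\MG$. Generic parameters attain all these maxima at once. Let $\RG$ be the set of strictly positive tensors with
\[
\rank[\T]_{S_1,S_2}=\rho_{\G}(S_1,S_2)\qquad\text{for all disjoint }S_1,S_2 .
\]
No procedure that uses only these ranks can tell a member of $\RG$ from a generic member of $\MG$.

\begin{definition}
The ranks \emph{locally certify} $\MG$ if every point of $\MG\cap\RG$ has a neighborhood $\mathcal N$ with $\RG\cap\mathcal N\subseteq\MG$. An \emph{impostor} is a member of $\RG\setminus\overline{\MG}$.
\end{definition}

Our positive results need only a short list of rank equalities.

\begin{definition}
A tensor is \emph{regular} if it satisfies \eqref{eq-bounds} and the following.
\begin{itemize}
\item[(R1)] For $j\in R$, $Q=\co(j)$, $D=D_{\{j\}}$ and every $k\in Q$,
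\[\rank[\T]_{Q,D}=\rank[\T]_{(Q\setminus\{k\})\cup\{j\},\,D}=H^{|Q|}.\]
\item[(R2)] For every two-element test set $U$, $\rank[\T]_{Q_U,D_U}=H^{|Q_U|}$.
\end{itemize}
If $H=2$ and every latent variable has two pure children, we also accept, in place of (R2):
\begin{itemize}
\item[(R2$'$)] $\rank[\T]_{[K],\{1',\dots,K'\}}=2^K$.
\end{itemize}
\end{definition}

To describe regular tensors, we replace the algebra $\RR^H$ of functions of $A_k$ by an arbitrary algebra of the same dimension. All algebras below are associative and have a unit.

\begin{definition}
Let $\cA_1,\dots,\cA_K$ be real algebras of dimension $H$. Put $\cA_Q=\bigotimes_{k\in Q}\cA_k$, viewed as a subalgebra of $\cA=\cA_{[K]}$. An \emph{algebraic representation} of $\T$ on $\G$ is an expression
\begin{equation}\label{eq-rep}
\T(y)=\nu\big(\theta_J(y_J)\cdots\theta_2(y_2)\,\theta_1(y_1)\big).
\end{equation}
Here $\nu$ is a linear functional on $\cA$ with $\nu(1)=1$, the elements $\theta_j(v)\in\cA_{\co(j)}$ satisfy $\sum_v\theta_j(v)=1$, and $\theta_i(u)$ commutes with $\theta_j(v)$ for distinct $i,j\in R$.
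\end{definition}

When every $\cA_k$ is $\RR^H$, this is \eqref{eq-model} without the positivity constraints. A commutative algebra is \emph{Gorenstein} if it has a linear functional $\lambda$ for which the form $(b,c)\mapsto\lambda(bc)$ is nondegenerate. An example is $\RR^H$.

\begin{lemma}\label{lem-rank}
\begin{itemize}
\item[(a)] Every tensor of the form \eqref{eq-rep} satisfies \eqref{eq-bounds}.
\item[(b)] If all $\cA_k$ are commutative and Gorenstein, then for generic $\nu$ and $\theta$ in \eqref{eq-rep},
\[\rank[\T]_{S_1,S_2}\ge H^{\min\{m(S_1),m(S_2)\}}\quad\text{for all disjoint }S_1,S_2.\]
\item[(c)] If $V=H$, every tensor satisfying \eqref{eq-bounds} satisfies the reverse inequality.
\end{itemize}
In particular $\rho_{\G}(S_1,S_2)\ge H^{\min\{m(S_1),m(S_2)\}}$, with equality when $V=H$.
\end{lemma}

\section{Certifying the Model via Tensor Unfolding}\label{sec-main}

\subsection{Main Results}

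Call a latent variable with two pure children \emph{deficient} if it has no other child, or if it has exactly one other child and that child is adjacent to all $K$ latent variables.

\begin{theorem}\label{thm-two}
Suppose every latent variable has two pure children.
\begin{itemize}
\item[(a)] The ranks locally certify $\MG$ if and only if $H=2$ or no latent variable is deficient. Otherwise every point of $\MG\cap\RG$ is a limit of impostors.
\item[(b)] Let $V=H$. There are no impostors if and only if either $H=2$, or $H\le13$ and no latent variable is deficient. The ``if'' part holds for all $V\ge H$.
\end{itemize}
\end{theorem}

For binary latent variables, then, the condition that identifies the graph also certifies the model. For $H\ge3$ the two tasks separate. Two further children per latent variable, pure or not, always restore local certification. One further child does so exactly when it misses some latent variable.

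The second pure child can be dropped.

\begin{theorem}\label{thm-one}
Let $V=H$. Suppose $\G^\star$ has no zero column and (G3) holds. The ranks locally certify $\MG$ if and only if (G2) holds and, when $H\ge3$, (G1) holds too. Otherwise every point of $\MG\cap\RG$ is a limit of impostors. The ``if'' part holds for all $V\ge H$.
\end{theorem}

Example~\ref{ex-log} satisfies these conditions with $J-K=2\log_2K$. Within this class that is optimal up to the factor $2$, because (G2) forces $\G^\star$ to have $K$ distinct columns.

The positive halves of both theorems come from the next result. It assumes neither that $\T$ is close to the model nor that $\T$ is positive.

\begin{theorem}[Rebuilding the Latent Variables]\label{thm-rep}
Suppose (G2) holds, and either $H=2$ or (G1) holds. Every regular tensor $\T$ has an algebraic representation on $\G$, obtained by solving linear systems built from its unfoldings, with the following properties.
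\begin{itemize}
\item[(a)] If two distinct variables in $R$ have $A_k$ as their only common parent, then $\cA_k$ is commutative.
\item[(b)] $\T\in\MG$ if and only if the $JV$ quadratic forms $b\mapsto\nu(\theta_j(v)\,b^2)$ on $\cA$ are positive definite. In that case the parameters in \eqref{eq-model} are unique up to relabeling the states of each latent variable.
\end{itemize}
\end{theorem}

Part (b) is a semialgebraic description of the regular part of the model. The proof uses only $O(J^2K)$ of the bounds \eqref{eq-bounds}. Each has at most $2d+1$ row variables, where $d$ is the largest number of parents. By Lemma~\ref{lem-rank}(a), these bounds and the equalities defining regularity imply all the other bounds.

Three propositions lead from Theorem~\ref{thm-rep} to the classifications.

\begin{proposition}[Nearby Tensors]\label{prop-local}
Under the hypotheses of Theorem~\ref{thm-rep}, let $\T_0\in\MG$ be regular. Every tensor close enough to $\T_0$ that satisfies \eqref{eq-bounds} lies in $\MG$.
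\end{proposition}

\begin{proposition}[Nearby Impostors]\label{prop-imp}
Every point of $\MG\cap\RG$ is a limit of impostors in each of these cases:
\begin{itemize}
\item[(a)] $H\ge3$ and some latent variable is deficient;
\item[(b)] $V=H$, $\G^\star$ has no zero column, (G3) holds and (G2) fails.
\end{itemize}
\end{proposition}

\begin{proposition}[Distant Impostors]\label{prop-13}
Suppose every latent variable has two pure children.
\begin{itemize}
\item[(a)] If $H\le13$, every member of $\RG$ that has a representation by commutative algebras lies in $\overline{\MG}$.
\item[(b)] If $V=H\ge14$, impostors exist.
\end{itemize}
\end{proposition}

With two pure children, the algebras in Theorem~\ref{thm-rep} are always commutative. For $H\ge3$ this is part (a), applied to $Y_{k'}$ and a third child, and for $H=2$ it is automatic. With one pure child it can fail, however many children there are.

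\begin{example}[Latent qubits]\label{ex-qubit}
Take the graph of Example~\ref{ex-log} with $t\ge3$ and $V=H=4$. Let each $\cA_k$ be the algebra of real $2\times2$ matrices, and put
$\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
$\sigma_2=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\sigma_3=\sigma_1\sigma_2$. For every $j\in[J]$ set
\[
\theta_j(v)=\tfrac14+\epsilon\,\sigma_v^{\otimes\co(j)}\quad(v=1,2,3),\qquad
\theta_j(0)=1-\sum_{v\ne0}\theta_j(v).
\]
Two variables in $R$ share an even number of parents, so their elements commute, as in the quantum codes of \citet{cs}. For generic $\nu$ and small $\epsilon>0$, formula \eqref{eq-rep} gives a strictly positive regular tensor. Theorem~\ref{thm-rep} returns the matrix algebras, so this tensor is not in $\MG$.
\end{example}

\subsection{A Toy Example Illustrating the Proof Idea}

Take the graph of \citet[Section 4.2]{gu} with $V=H$. It has two latent variables, pure children $Y_1,Y_{1'},Y_2,Y_{2'}$, and a fifth variable $Y_5$ with both parents. Both latent variables are deficient.

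The unfolding with row group $\{1,1'\}$ has rank $H$. This says that the slices of $\T$ in those two modes span an $H$-dimensional space of $H\times H$ matrices. In the model, that space has a basis of rank-one matrices $u_h\otimes u'_h$, one for each state of $A_1$. For $H=2$ every nearby space has such a basis too, because a nearby line still meets the quadric $\det=0$ in two real points. For $H\ge3$ most nearby spaces do not. Indeed,
\[
\T+\epsilon\,(u_1\otimes u_2'-u_2\otimes u_1')\otimes\PP(A_1=0,Y_2,Y_{2'},Y_5)
\]
is an impostor for generic $\T\in\MG$ and small $\epsilon\neq0$.

Now add a variable $Y_6$ with both parents, and let $\T$ be any regular tensor. Moving $Y_5$ into the row group $\{1,2\}$ does not raise the rank. Hence, inside any expectation, a function of $Y_5$ can be traded for a linear operator on the functions of $(Y_1,Y_2)$. In the same way, a function of $Y_{1'}$ can be traded for an operator on the functions of $Y_1$ alone. Thanks to $Y_6$, both variables can be moved at once while the column group $\{2',6\}$ still has rank $H^2$. The order of the two trades then cannot matter, so the operators commute. This is the constraint that the five-variable graph lacks.

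\subsection{Directed and Undirected Submodels}\label{sec-sub}

\citet{gu} singles out two submodels of $\MG$. In the \emph{directed} model the latent variables are independent. In the \emph{RBM}, $\log\PP(a,y)$ is a sum of terms attached to the vertices and edges of $\G$.

\begin{corollary}\label{cor-sub}
Suppose every latent variable has two pure children and at least four children in all (three suffice if $H=2$). Then generic points of both submodels are regular. Near a regular point of $\MG$:
\begin{itemize}
\item[(a)] a tensor lies in the directed model if and only if it satisfies \eqref{eq-bounds} and $Y_1,\dots,Y_K$ are independent;
\item[(b)] a tensor lies in the RBM if and only if it satisfies \eqref{eq-bounds} and $Y_1,\dots,Y_K$ are independent given $Y_R$.
\end{itemize}
\end{corollary}

\section{Discussion}\label{sec-disc}

Unfolding ranks were introduced for these models as a way to choose among graphs. On the graphs found here they do more: near a generic point, every departure from the model changes some rank. On the other graphs in our two classes, any method based on those ranks misses some departures, and Section~\ref{app-imp} gives polynomials that detect the ones we construct.

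Our classification has limits. It does not cover latent variables without a pure child, and outside Gu's class it assumes (G3). The negative halves of Theorem~\ref{thm-one} and of the threshold at $H=14$ are proved for $V=H$ only. All statements concern population tensors. A finite-sample test would need a bound on the distance to $\MG$ in terms of the singular values of the unfoldings used in Theorem~\ref{thm-rep}.

\clearpage
\section*{Supplementary Material}
\appendix

Section~A proves the theorems and propositions. Section~B proves Lemma~\ref{lem-rank} and Corollary~\ref{cor-sub}, and verifies Example~\ref{ex-qubit}.

\section{Proofs of the Main Results}

We first quote two results. The first is a form of the matroid intersection theorem.

\begin{lemma}[\citealp{lovasz}]\label{lem-lovasz}
Given finitely many pairs of real vectors $(p_t,q_t)$, the largest rank of a linear combination of the matrices $p_tq_t^\top$ equals
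\[\min_I\big(\dim\spn\{p_t:t\in I\}+\dim\spn\{q_t:t\notin I\}\big).\]
\end{lemma}

A complex algebra of dimension $H$ is \emph{smoothable} if its multiplication is a limit of multiplications on the same vector space, each isomorphic to that of $\mathbb C^H$. This agrees with the notion used for Hilbert schemes \citep[Section 2.3]{bl}.

\begin{lemma}\label{lem-smooth}
The following hold over $\mathbb C$.
\begin{itemize}
\item[(a)] An algebra of dimension $H$ is smoothable if and only if its multiplication tensor has border rank at most $H$ \citep[Corollary 3.3]{bl}.
\item[(b)] Gorenstein algebras of dimension at most $13$ are smoothable \citep[Theorem A]{cjn}.
\item[(c)] The apolar algebra of a general cubic form in six variables is Gorenstein of dimension $14$ and is not smoothable \citep{ik,cjn}.
\item[(d)] If a product of two algebras is smoothable, so are both factors \citep{bj}.
\end{itemize}
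\end{lemma}

Fix a tensor $\T$. Let $\cF_S$ be the space of real functions of $y_S$, and put $\EE[g]=\sum_y\T(y)g(y)$. Then $[\T]_{S_1,S_2}$ is the matrix of the form $(g,h)\mapsto\EE[gh]$ on $\cF_{S_1}\times\cF_{S_2}$. Define
\[
I_S=\{g\in\cF_S:\ \EE[gh]=0\text{ for all }h\in\cF_{[J]\setminus S}\},
\]
so that $\dim\cF_S/I_S=\rank[\T]_{S,:}$. We use two facts.
\begin{itemize}
\item[(F1)] If $S$ and $S'$ are disjoint, then $I_S\cF_{S'}\subseteq I_{S\cup S'}$.
\item[(F2)] If $\rank[\T]_{S,D}\ge\rank[\T]_{S,:}$, then every $g\in\cF_S$ with $\EE[g\cF_D]=0$ lies in $I_S$.
\end{itemize}
The first is immediate. For the second, such $g$ form a space that contains $I_S$ and has no larger dimension.

\subsection{Proof of Theorem~\ref{thm-rep}}

Put $X_k=\cF_{\{k\}}/I_{\{k\}}$, $X_Q=\bigotimes_{k\in Q}X_k$ and $X=X_{[K]}$. The value $\EE[xh]$ is well defined for $x\in X_Q$ and $h\in\cF_{[J]\setminus Q}$. Write $1_k\in X_k$ for the class of the constant function, and $\one=\bigotimes_k1_k$. An operator on $X_Q$ is extended by the identity to any larger product. By (G2) and $K\geq2$, every latent variable has a child in $R$.

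Steps 1--4 assume (R1) and (R2). Step 5 treats (R2$'$).

\medskip\noindent\textbf{Step 1: operators for the variables in $R$.}
Let $U$ be a test set, $Q=Q_U$ and $D=D_U$. By (F1) there is a natural map $X_Q\to\cF_{Q\cup U}/I_{Q\cup U}$. Its rank is $\rank[\T]_{Q,D}=H^{|Q|}$. By \eqref{eq-bounds}, both spaces have dimension at most $H^{|Q|}$. So the map is an isomorphism, and $\dim X_k=H$ for every $k$. We obtain a linear map $\pi_U:\cF_{Q\cup U}\to X_Q$ with kernel $I_{Q\cup U}$, characterized by
\[
\EE[gh]=\EE[\pi_U(g)h]\qquad\text{for all }h\in\cF_D.
\]

For $j\in R$ and $f\in\cF_{\{j\}}$, define $M_f\in\End(X_{\co(j)})$ by $M_fx=\pi_{\{j\}}(fx)$. This is well defined by (F1), is linear in $f$, and is the identity for $f=1$. It satisfies
\[
\EE[fxh]=\EE[(M_fx)h]\qquad(x\in X,\ h\in\cF_{R\setminus\{j\}}).
\]
Applying this repeatedly gives, for distinct $j_1,\dots,j_s\in R$ in any order and $f_i\in\cF_{\{j_i\}}$,
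\begin{equation}\label{eq-reduce}
\EE[f_s\cdots f_1\,x\,h]=\EE[(M_{f_s}\cdots M_{f_1}x)\,h]
\qquad(x\in X,\ h\in\cF_{R\setminus\{j_1,\dots,j_s\}}).
\end{equation}
For a test set $U=\{i,j\}$, $e\in\cF_{\{i\}}$, $f\in\cF_{\{j\}}$ and $x\in X_{Q_U}$, the characterization of $\pi_U$ now yields
\begin{equation}\label{eq-comm}
\pi_U(efx)=M_eM_fx=M_fM_ex.
\end{equation}
Operators of variables without a common parent act on different factors. Hence operators of distinct variables in $R$ always commute.

We also have the following spanning property.
\begin{itemize}
\item[(S)] If $j\in R$ and $k\in\co(j)\subseteq Q$, then the vectors $M_f(1_k\otimes x)$, with $f\in\cF_{\{j\}}$ and $x\in X_{Q\setminus\{k\}}$, span $X_Q$.
\end{itemize}
For $Q=\co(j)$ their span is $\pi_{\{j\}}(\cF_{(Q\setminus\{k\})\cup\{j\}})$, which has dimension $H^{|Q|}$ by (R1). Tensoring with the remaining factors gives the general case.

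\medskip\noindent\textbf{Step 2: operators for the anchors.}
Fix $k$ and $w\in X_k$. Let $U$ be a test set of children of $A_k$, and put $Q=Q_U$ and $S=(Q\cup U)\setminus\{k\}$. By (S) and \eqref{eq-comm}, $\pi_U(\cF_S)=X_Q$. Therefore
\[\rank[\T]_{S,D_U}=H^{|Q|}\ge\rank[\T]_{S,:}.\]
If $g\in\cF_S$ and $\pi_U(g)=0$, then $g\in I_S$ by (F2), and $\pi_U(wg)=0$ by (F1). So there is a unique operator $N^U_w$ on $X_Q$ with
\begin{equation}\label{eq-N}
N_w^U\,\pi_U(g)=\pi_U(wg)\qquad(g\in\cF_S).
\end{equation}
In particular, for $j\in U$ and $f\in\cF_{\{j\}}$,
\begin{equation}\label{eq-N2}
N_w^UM_f(1_k\otimes x)=M_f(w\otimes x).
\end{equation}
By (S), equation \eqref{eq-N2} for a single $j\in U$ already determines $N_w^U$. Consequently, for two children $i,j\in R$ of $A_k$,
\[
N_w^{\{i\}}=N_w^{\{i,j\}}=N_w^{\{j\}}\quad\text{as operators on }X.
\]
Call this common operator $N_w$. It lies in $\End(X_{\co(j)})$ for every child $j\in R$ of $A_k$. These subalgebras of $\End(X)$ intersect in $\End(X_{\bigcap_j\co(j)})$, and (G2) says that $\bigcap_j\co(j)=\{k\}$. Thus $N_w\in\End(X_k)$. Taking $f=1$ in \eqref{eq-N2} gives $N_w1_k=w$.

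\medskip\noindent\textbf{Step 3: $N_w$ commutes with every $M_f$.}
Let $f\in\cF_{\{j\}}$ with $j\in R$. We may assume $k\in\co(j)$. Suppose first that $A_k$ has another child $i\in R$. For $e\in\cF_{\{i\}}$, equations \eqref{eq-comm}--\eqref{eq-N2} with $U=\{i,j\}$ give
\[
N_wM_f\,M_e(1_k\otimes x)=M_fM_e(w\otimes x)=M_fN_w\,M_e(1_k\otimes x).
\]
By (S) for $i$, we get $N_wM_f=M_fN_w$.

If there is no other child, then (G1) fails, so $H=2$, and (G2) forces $j=k'$. If $f\in I_{\{k'\}}$ then $M_f=0$ by (F1). So the operators $M_f$, $f\in\cF_{\{k'\}}$, form a space of dimension at most two that contains the identity. They therefore commute with each other. By (S), $w=M_e1_k$ for some $e\in\cF_{\{k'\}}$. Then $N_wM_f1_k=M_fw=M_eM_f1_k$ for all $f$. So $N_w=M_e$ by (S), and the claim follows.

\medskip\noindent\textbf{Step 4: the algebras.}
Let $\cA_k$ be the algebra of operators on $X_k$ that commute with all $N_w$, $w\in X_k$. For $b\in\cA_k$,
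\begin{equation}\label{eq-inj}
bw=bN_w1_k=N_w(b1_k),
\end{equation}
so $b\mapsto b1_k$ is injective on $\cA_k$.

For a child $j\in R$ of $A_k$, let $\cB_{j,k}\subseteq\End(X_k)$ be the smallest subspace such that every $M_f$, $f\in\cF_{\{j\}}$, lies in $\cB_{j,k}\otimes\End(X_{\co(j)\setminus\{k\}})$. Step 3 gives $\cB_{j,k}\subseteq\cA_k$, and (S) gives $\cB_{j,k}1_k=X_k$. Hence $\cB_{j,k}=\cA_k$, the map $b\mapsto b1_k$ is a bijection onto $X_k$, and $\dim\cA_k=H$. Intersecting over $k\in\co(j)$ shows that $M_f\in\cA_{\co(j)}$.

Let $\delta_{j,v}$ be the indicator of $y_j=v$. For $j\in R$ put $\theta_j(v)=M_{\delta_{j,v}}$. For $k\in[K]$ let $\theta_k(v)$ be the element of $\cA_k$ that sends $1_k$ to the class of $\delta_{k,v}$. Put $\nu(b)=\EE[b\one]$. Then $\nu(1)=1$ and $\sum_v\theta_j(v)=1$, and \eqref{eq-reduce} gives \eqref{eq-rep}.

For part (a), let $\co(i)\cap\co(j)=\{k\}$, $e\in\cF_{\{i\}}$ and $f\in\cF_{\{j\}}$. Write $M_e=\sum_sb_s\otimes c_s$ and $M_f=\sum_tb_t'\otimes c_t'$. Here the $c_s$ and the $c_t'$ are bases of the operators on $X_{\co(i)\setminus\{k\}}$ and on $X_{\co(j)\setminus\{k\}}$. These two index sets are disjoint, so
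\[0=M_eM_f-M_fM_e=\sum_{s,t}(b_sb_t'-b_t'b_s)\otimes c_s\otimes c_t'.\]
Every $b_s$ thus commutes with every $b_t'$. As $e$ and $f$ vary, the $b_s$ span $\cB_{i,k}=\cA_k$ and the $b_t'$ span $\cB_{j,k}=\cA_k$. So $\cA_k$ is commutative.

\medskip\noindent\textbf{Step 5: the case (R2$'$).}
Now $H=2$ and every $A_k$ has a second pure child. The construction of $M_f$, equation \eqref{eq-reduce}, property (S) and the construction of $N_w:=N_w^{\{k'\}}$ used only (R1) and \eqref{eq-bounds}. Define $\cA_k=\{M_f:f\in\cF_{\{k'\}}\}$. As in Step 3, this space has dimension at most two and contains the identity and all $N_w$. By (S), $\cA_k1_k=X_k$. By the Cayley--Hamilton theorem, $\cA_k$ is a commutative algebra of dimension two. In particular \eqref{eq-inj} holds.

Let $M=M_f$ belong to a variable $j\in R\setminus\{1',\dots,K'\}$. Using \eqref{eq-reduce} in two orders gives $\EE[bMx]=\EE[Mbx]$ for all $b\in\cA$ and $x\in X$. Therefore, for $b,c\in\cA$,
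\[
\EE[c\,Mbx]=\EE[M\,cb\,x]=\EE[c\,bMx].
\]
The form $(c,x)\mapsto\EE[cx]$ on $\cA\times X$ has rank $2^K$ by \eqref{eq-reduce} and (R2$'$), so it is nondegenerate. Hence $Mb=bM$.

Choose $b_0\in\cA_{\co(j)}$ with $b_0\one=M\one$. Then $Mb\one=bb_0\one=b_0b\one$ for all $b\in\cA$, so $M=b_0$. All the operators $M_f$ thus lie in the required commutative subalgebras. Defining $\theta$ and $\nu$ as in Step 4 gives \eqref{eq-rep}, and part (a) is automatic.

\medskip\noindent\textbf{Step 6: part (b).}
Suppose $\T\in\MG$. The map $f\mapsto\EE[f\mid A_k=\cdot\,]$ from $\cF_{\{k\}}$ to $\RR^H$ has its kernel inside $I_{\{k\}}$. Since $\dim X_k=H$, it identifies $X_k$ with the functions of $a_k$. By \eqref{eq-model}, $M_f$ is then multiplication by $\EE[f\mid A]$, and by \eqref{eq-N2}, $N_w$ is multiplication by $w$. So $\cA_k$ is the algebra of functions of $a_k$, and the construction returns the parameters of \eqref{eq-model}.

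The states of $A_k$ are the minimal idempotents of $\cA_k$, which proves uniqueness. The quadratic forms are $\sum_a\nu_a\theta_j(v\mid a_{\co(j)})b(a)^2$, and are positive definite.

Conversely, suppose the forms are positive definite. Summing over $v$ gives $\nu(b^2)>0$ for all $b\ne0$. So $\cA_k$ has no nonzero element of square zero. Its radical therefore vanishes, and by the theorems of Wedderburn and Frobenius it is a product of copies of $\RR$, $\mathbb C$ and the quaternions. The last two contain nonzero $b,c$ with $b^2+c^2=0$, which is impossible. Hence $\cA_k\cong\RR^H$.

In the basis of minimal idempotents $p_a$ of $\cA$, formula \eqref{eq-rep} becomes \eqref{eq-model}. Its parameters are positive, because $\nu_a=\nu(p_a^2)>0$ and $\nu_a\theta_j(v\mid a_{\co(j)})=\nu(\theta_j(v)p_a^2)>0$. \qed

\subsection{Proof of Proposition~\ref{prop-local}}

Matrix rank is lower semicontinuous, so a tensor $\T$ near $\T_0$ that satisfies \eqref{eq-bounds} is regular. For each $k$, fix $H$ functions of $y_k$ whose classes form a basis of $X_k$ at $\T_0$. They remain a basis at $\T$.

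Consider in turn the coordinates of the class of a fixed function, the matrices of the $M_f$, and the matrices of the $N_w$ given by \eqref{eq-N2}. Each is the solution of a consistent linear system of full column rank whose coefficients are continuous in $\T$. So each is continuous in $\T$. By \eqref{eq-inj}, the same holds for all $\theta_j(v)$, and it holds for $\nu$.

By Step 6, some fixed linear combination $L_k$ of the $\theta_k(v)$ has $H$ distinct real eigenvalues at $\T_0$. This persists at $\T$, and the spectral projectors $p_{k,h}$ of $L_k$ vary continuously. They are polynomials in $L_k$, so they form a basis of orthogonal idempotents of $\cA_k$. Expanding \eqref{eq-rep} in the basis $p_a=\bigotimes_kp_{k,a_k}$ gives \eqref{eq-model} with real parameters that satisfy the sum constraints and are continuous in $\T$. They are positive at $\T_0$, hence at $\T$. \qed

\subsection{Proof of Proposition~\ref{prop-imp}}\label{app-imp}

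Fix $\T_0\in\MG\cap\RG$. Tensors near $\T_0$ are positive and have ranks at least $\rho_{\G}$. It therefore suffices to find arbitrarily small perturbations that have ranks at most $\rho_{\G}$ and violate an equation of $\MG$.

\medskip\noindent\textbf{Part (a): construction.}
Let $A_k$ be deficient, and let $Y_j$ be its third child if it has one. Let $\Theta,\Theta'$ be the $V\times H$ tables of $Y_k,Y_{k'}$, and let $W_h=\PP(A_k=h,\,Y_{[J]\setminus\{k,k'\}}=\cdot\,)$. With $E_{gh}$ the matrix units,
\[
\T_0=\sum_h(\Theta E_{hh}\Theta'^\top)\otimes W_h.
\]
By Lemma~\ref{lem-rank}, both $[\T_0]_{\{k\},\{k'\}}$ and $[\T_0]_{\{k,k'\},:}$ have rank $H$. So $\Theta$ and $\Theta'$ have full column rank, and the $W_h$ are linearly independent. Put $Z_0=E_{00}+\epsilon(E_{12}-E_{21})$ and $Z_h=E_{hh}$ for $h\ge1$, and define
\[
\T_\epsilon=\sum_h(\Theta Z_h\Theta'^\top)\otimes W_h.
\]
The entries of each $\Theta Z_h\Theta'^\top$ sum to one, so $\T_\epsilon$ is a tensor.

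\medskip\noindent\textbf{Part (a): ranks.}
Fix disjoint $S_1,S_2$. Suppose first that one of them, say $S_2$, contains neither $k$ nor $k'$. Put $S=S_1\cap\{k,k'\}$. If $S$ is empty, the unfolding does not depend on $\epsilon$. Otherwise the $S$-marginals of the matrices $\Theta E_{hh}\Theta'^\top$ are linearly independent, so a linear map sends them to those of the $\Theta Z_h\Theta'^\top$. Then $[\T_\epsilon]_{S_1,S_2}$ is a left multiple of $[\T_0]_{S_1,S_2}$, and its rank is no larger.

Now suppose $k$ and $k'$ lie in different groups. The argument that follows works for arbitrary matrices $Z_h$, so by symmetry we may assume $k\in S_1$, $k'\in S_2$ and $j\notin S_2$. Let $\Phi_h=[W_h]_{S_1\setminus\{k\},S_2\setminus\{k'\}}$. Then
\[
\rank[\T_\epsilon]_{S_1,S_2}=\rank\sum_hZ_h\otimes\Phi_h .
\]
Let $b$ range over the configurations of the latent variables other than $A_k$. We can write $\Phi_h=\sum_tc_{h,t}\,p_tq_t^\top$ as follows. If $j\in S_1$, take $t=(b,v)$ and
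\[
c_{h,t}=\nu_{h,b}\,\theta_j(v\mid h,b),\qquad
p_t=e_v\otimes\PP(Y_{S_1\setminus\{k,j\}}\mid b),\qquad
q_t=\PP(Y_{S_2\setminus\{k'\}}\mid b),
\]
where $e_v$ is a standard basis vector. Otherwise take $t=b$, $c_{h,t}=\nu_{h,b}$, $p_t=\PP(Y_{S_1\setminus\{k\}}\mid b)$ and the same $q_t$.

The vectors $p_t,q_t$ do not involve $\nu$ or $\theta_j$. Since $\nu$ is arbitrary and $Y_j$, if present, is adjacent to all latent variables, every positive array $c$ with sum one arises from a point of $\MG$ with the same $p_t,q_t,\Theta,\Theta'$.

Let $r$ be the largest rank in the span of the $p_tq_t^\top$. For generic $c$, the block diagonal matrix $\sum_hE_{hh}\otimes\Phi_h$ has rank $Hr$. Thus $\rho_{\G}(S_1,S_2)\ge Hr$. On the other hand,
\[
\sum_hZ_h\otimes\Phi_h=\sum_t\Big(\sum_hc_{h,t}Z_h\Big)\otimes p_tq_t^\top .
\]
Split this sum according to a minimizing set $I$ in Lemma~\ref{lem-lovasz}. The terms in $I$ have a sum of rank at most $H\dim\spn\{p_t:t\in I\}$. The others have a sum of rank at most $H\dim\spn\{q_t:t\notin I\}$. So the total rank is at most $Hr\le\rho_{\G}(S_1,S_2)$.

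\medskip\noindent\textbf{Part (a): a violated equation.}
Apply fixed left inverses of $\Theta,\Theta'$ in modes $k,k'$, and fixed functionals dual to the $W_h$ in the remaining modes. This linear map sends any tensor to a list $(B_0,\dots,B_{H-1})$ of $H\times H$ matrices, and sends $\T_\epsilon$ to $(Z_0,\dots,Z_{H-1})$.

In the model, $Y_k$, $Y_{k'}$ and the vector of remaining variables are independent given $A_k$. So on $\MG$ we have $B_h=P\Delta_hP'$, with $P,P'$ square and $\Delta_h$ diagonal. With $B=\sum_hB_h$, this gives Strassen's equation
\[
B_1\adj(B)B_2=B_2\adj(B)B_1 .
\]
At $\T_\epsilon$ the left side is $-\epsilon E_{12}$ and the right side is $\epsilon E_{21}$. Hence $\T_\epsilon$ is an impostor for small $\epsilon\ne0$.

\medskip\noindent\textbf{Part (b).}
Suppose every child of $A_k$ in $R$ is also a child of $A_l$, where $l\ne k$. Perturb the table of the anchor $Y_k$ so that it depends on $(a_k,a_l)$ and $\theta_k(0\mid a_k,a_l)$ takes $H^2$ distinct values. Call the resulting tensor $\T$.

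We check \eqref{eq-bounds} for the original graph. If $k\notin S$ or $l\in\co(S)$, the new edge does not change $\co(S)$. Otherwise $Y_k$ is the only child of $A_k$ in $S$, and (F1) gives
\[
\rank[\T]_{S,:}\le V\,\rank[\T]_{S\setminus\{k\},:}\le H\cdot H^{|\co(S)|-1}.
\]
By Lemma~\ref{lem-rank}, all ranks of $\T$ are at most $\rho_{\G}$. So $\T\in\RG$ if the perturbation is small.

Choose a child $j\in R$ of $A_k$. Put $Q=\co(j)$, which contains $l$, and put $S=(Q\setminus\{k\})\cup\{j\}$ and $D=D_{\{j\}}$. By (G3) and Lemma~\ref{lem-rank}, $[\T]_{S,D}$ has full row rank $H^{|Q|}$. Fix columns that form an invertible matrix $P$. Let $P_0$ be the corresponding submatrix of $\PP(Y_k=0,Y_S,Y_D)$, and put $L=P_0\adj(P)$. The entries of $P$ and $L$ are polynomials in the tensor.

Both at $\T$ and on $\MG$, conditioning on $A_Q$ gives $P=\Gamma\Psi$ and $P_0=\Gamma\Delta\Psi$. Here $\Gamma=\PP(Y_S\mid A_Q)$ and $\Psi$ are square, and $\Delta$ is diagonal with entries $\theta_k(0\mid a_Q)$. Wherever $\det P\neq0$, the matrix $L$ is thus similar to $(\det P)\Delta$.

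On $\MG$, $\Delta$ has at most $H$ distinct diagonal entries. So either $\det P=0$ or $L^0,L^1,\dots,L^H$ are linearly dependent. This alternative is a Zariski closed condition. It fails at $\T$, where $\det P\neq0$ and $L$ has $H^2\ge H+1$ distinct eigenvalues. \qed

\subsection{Proof of Proposition~\ref{prop-13}}

\textbf{Part (a).} The matrix $[\T]_{\{k\},\{k'\}}$ has rank $H$ and entries $\nu(\theta_k(v)\theta_{k'}(v'))$. So $\cA_k$ is Gorenstein. By Lemma~\ref{lem-smooth}(b), the multiplication of $\cA_k\otimes\mathbb C$ is a limit of multiplications $*_n$, each isomorphic to that of $\mathbb C^H$. The unit $1_n$ of $*_n$ solves $1*_n1_n=1$, and the operator $b\mapsto1*_nb$ tends to the identity. Hence $1_n\to1$.

For each $n$, keep the elements $\theta_j(v)\in\cA_{\co(j)}$ with $v\ne0$. Redefine $\theta_j(0)$ so that the sum over $v$ is the new unit of $\cA_{\co(j)}\otimes\mathbb C$. Embed these elements in $\cA\otimes\mathbb C$ using the new units, and rescale $\nu$ to take the value one on the new unit.

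The resulting arrays \eqref{eq-rep} converge to $\T$. Each has the form \eqref{eq-model} with complex parameters that satisfy the sum constraints. Positive parameters are Zariski dense among these. So every polynomial that vanishes on $\MG$ vanishes on these arrays, and hence at $\T$.

\medskip\noindent\textbf{Part (b).} Real cubics are Zariski dense, so the algebra in Lemma~\ref{lem-smooth}(c) can be chosen real. Let $\cA_1$ be its product with $\RR^{H-14}$. Then $\cA_1$ is Gorenstein, and its complexification is not smoothable by Lemma~\ref{lem-smooth}(d). Let $\cA_k=\RR^H$ for $k\ge2$.

Choose generic parameters in \eqref{eq-rep} near a point at which every $\theta_j(v)$ equals $1/V$. The tensor $\T$ is close to uniform, hence positive. By Lemma~\ref{lem-rank} it lies in $\RG$.

View $\T$ as a three-way array with modes $y_1$, $y_{1'}$ and the vector $z$ of remaining variables. Its entries are $\nu(\theta_1(y_1)\theta_{1'}(y_{1'})c_z)$ for certain $c_z\in\cA$. Since $[\T]_{\{1\},\{1'\}}$ has rank $H$, the $\theta_1(v)$ and the $\theta_{1'}(v)$ are bases of $\cA_1$. Since $[\T]_{\{1,1'\},:}$ has rank $H$, the functionals $b\mapsto\nu(bc_z)$ span the dual of $\cA_1$. So this array is equivalent to the multiplication tensor of $\cA_1$, and its border rank exceeds $H$ by Lemma~\ref{lem-smooth}(a).

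In the same grouping, conditioning on $A_1$ shows that every member of $\MG$ has rank at most $H$. Hence $\T\notin\overline{\MG}$. \qed

\subsection{Proof of Theorems~\ref{thm-two} and~\ref{thm-one}}

Every member of $\RG$ satisfies \eqref{eq-bounds}. Each row group in (R1) and (R2) has matching number $|Q_U|$ and parent set $Q_U$. By Lemma~\ref{lem-rank}, a member of $\RG$ therefore satisfies the equalities for a test set $U$ whenever $m(D_U)\ge|Q_U|$. In particular, under (G3) every member of $\RG$ is regular.

\medskip\noindent\textbf{Theorem~\ref{thm-one}.}
Sufficiency follows from Proposition~\ref{prop-local}, for all $V\ge H$. If (G2) fails, apply Proposition~\ref{prop-imp}(b). Suppose (G2) holds, $H\ge3$ and (G1) fails. Then some $A_k$ has exactly one child in $R$, and (G2) forces this child to be pure. So $A_k$ is deficient and Proposition~\ref{prop-imp}(a) applies.

\medskip\noindent\textbf{Theorem~\ref{thm-two}.}
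The second pure children give (G2). A test set $U$ contains at most one of $1',\dots,K'$. If it contains none, then $m(D_U)=K$. If it contains $k'$, then $m(D_U)\ge K-1$. So the inequality in (G3) can fail only for $U=\{k',j\}$ with $\co(j)=[K]$. Even then it holds if $A_k$ has a fourth child, which can replace $Y_{k'}$ in the matching.

If no latent variable is deficient, it follows that (G1)--(G3) all hold. If $H=2$, every member of $\RG$ satisfies (R1) by the above, and (R2$'$) by Lemma~\ref{lem-rank}. In both cases every member of $\RG$ is regular, and Proposition~\ref{prop-local} gives local certification. The remaining case is Proposition~\ref{prop-imp}(a). This proves (a).

In the two positive cases, Theorem~\ref{thm-rep} represents every member of $\RG$ by algebras. They are commutative. For $H=2$ this is automatic, and otherwise Theorem~\ref{thm-rep}(a) applies to $Y_{k'}$ and a third child of $A_k$. Proposition~\ref{prop-13}(a) then rules out impostors when $H\le13$. Propositions~\ref{prop-imp}(a) and~\ref{prop-13}(b) supply impostors in all other cases. This proves (b). \qed

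\section{Proofs of Supporting Results}

\subsection{Proof of Lemma~\ref{lem-rank}}

\textbf{(a)} The factors of \eqref{eq-rep} indexed by $R$ commute with each other, and so do those indexed by $[K]$. We may therefore arrange the product in four consecutive blocks, indexed by $R\setminus S$, $R\cap S$, $[K]\cap S$ and $[K]\setminus S$. The product of the two middle blocks lies in $\cA_{\co(S)}$, which has dimension $H^{|\co(S)|}$. The row of $[\T]_{S,:}$ indexed by $y_S$ is a linear function of this product.

\medskip\noindent\textbf{(b)} The parameters form an affine space and minors are polynomials on it. So one suitable parameter value for each pair $(S_1,S_2)$ is enough.

Let $s=\min\{m(S_1),m(S_2)\}$. For $i=1,2$, choose $S_i'\subseteq S_i$ of size $s$, matched onto a set $Q_i\subseteq[K]$. If $j\in S_i'$ is matched to $k$, choose the $\theta_j(v)$ to span $\cA_k$, which is possible because $V\ge H$. Then $[\T]_{S_1',S_2'}$ has the rank of the form $(b,c)\mapsto\nu(bc)$ on $\cA_{Q_1}\times\cA_{Q_2}$.

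Pair the elements of $Q_1\setminus Q_2$ with those of $Q_2\setminus Q_1$. Take $\nu$ to be the tensor product of the following functionals:
\begin{itemize}
\item for $k\in Q_1\cap Q_2$, a functional $\lambda$ on $\cA_k$ with $\lambda(bc)$ nondegenerate;
\item for each pair $(k,l)$, a functional on $\cA_k\otimes\cA_l$ that is nondegenerate as a bilinear form;
\item for every other $k$, any functional on $\cA_k$.
\end{itemize}
After a small perturbation and rescaling, each takes the value one at the unit. The form is then a tensor product of $s$ nondegenerate forms, and has rank $H^s$. Finally, $[\T]_{S_1',S_2'}$ arises from $[\T]_{S_1,S_2}$ by summing rows and columns.

\medskip\noindent\textbf{(c)} By K\"onig's theorem there is $S'\subseteq S_1$ with $m(S_1)=|S_1\setminus S'|+|\co(S')|$. By (F1) and \eqref{eq-bounds},
\[
\rank[\T]_{S_1,S_2}\le\rank[\T]_{S_1,:}\le V^{|S_1\setminus S'|}\,\rank[\T]_{S',:}\le H^{m(S_1)}.
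\]
The same holds for $S_2$. The final assertion of the lemma is the case $\cA_k=\RR^H$, where the positive parameters form a nonempty open subset of the affine parameter space. \qed

\subsection{Proof of Corollary~\ref{cor-sub}}

Both submodels are analytic images of connected open sets. So it suffices to attain each required rank at one parameter value. We verify (R1) and (R2) if $H\ge3$, and (R1) and (R2$'$) if $H=2$.

For a test set $U$, each row group in question is matched onto $Q_U$. So is a subset of $D_U$. Indeed, take the second pure children of $Q_U$, and if some $k'$ lies in $U$, replace it by a child of $A_k$ outside $U\cup\{k\}$. Such a child exists by hypothesis. For (R2$'$), use the two sets of pure children.

Switch off all edges outside the two matchings, and give the matched edges tables of rank $H$. With independent latent variables, this point lies in both submodels. The relevant marginal is a Kronecker product of matrices of rank $H$, so it has the required rank.

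By Proposition~\ref{prop-local}, it remains to decide which regular members of $\MG$ lie in each submodel. The stated independence conditions are clearly necessary. The anchor tables have left inverses, so independence of the anchors, with or without conditioning on $Y_R$, implies the same property of $A_1,\dots,A_K$. This proves (a).

For (b), conditional independence says that
\[\log\PP(a,y_R)=\log\nu_a+\sum_{j\in R}\log\theta_j(y_j\mid a_{\co(j)})\]
is a sum of functions of the individual $a_k$, for each $y_R$. Hence so is $\log\PP(a,y_R=0)$. Taking differences, so is each $\log\theta_j(v\mid a_{\co(j)})-\log\theta_j(0\mid a_{\co(j)})$, which involves only the parents of $Y_j$. Adding the terms $\log\theta_k(y_k\mid a_k)$ writes $\log\PP(a,y)$ as a sum over the vertices and edges of $\G$. \qed

\subsection{Verification of Example~\ref{ex-qubit}}

Any two of $\sigma_1,\sigma_2,\sigma_3$ commute or anticommute, and two distinct variables in $R$ share $0$ or $4^{t-2}$ parents. So the data form an algebraic representation, and \eqref{eq-bounds} holds by Lemma~\ref{lem-rank}(a).

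Let $S$ be a row group in (R1) or (R2), with parent set $Q$. The $\sigma_v$ are invertible and, together with the identity, span the $2\times2$ matrices. So for $\epsilon\ne0$ the products of the $\theta_j(y_j)$ over $j\in S$ span $\cA_Q$. The products over the anchors outside $Q$ span $\cA_{[K]\setminus Q}$. Since $|Q|\le K/2$, a generic $\nu$ pairs these two spaces with rank $4^{|Q|}$. Hence $\T$ is regular. It tends to the uniform distribution as $\epsilon\to0$, so it is positive for small $\epsilon$.

Identify $X_k$ with the $2\times2$ matrices by $f\mapsto\sum_vf(v)\theta_k(v)$. For $j\in R$, the operator $M_f$ is then left multiplication by $\sum_vf(v)\theta_j(v)$. So the space $\cB_{j,k}$ of Step 4 consists of all left multiplications, and the constructed algebra is the full matrix algebra. By Step 6, $\T\notin\MG$. \qed

\end{document}
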